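# The Cost of Information Revelation under Intervention, with Sharp Rates for Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who can intervene in a shared system can make users obey, but must still induce them to reveal their private information. Canzian, Xiao, Zame, Zorzi and van der Schaar gave conditions under which this prevents the manager from matching the outcome for compliant users. We ask how much is lost. In their abstract framework, with continuous utilities and independent types, we bound the loss from below in terms of the gains from lying, uniformly in the fineness of the type sets. In flow control we determine the order of the optimal loss. We assume $n$ users with i.i.d. types, a geometric mean objective, zero utility under overload, and a device that can saturate the server. The types lie on a grid with lowest point $a$ and bin size $\beta$, whose gaps and probabilities are comparable to $\beta$. If $\beta$ is small or $n$ is large, the relative loss of the best randomized mechanism has order $1$ for $a<1$, order $\beta+1/\log n$ for $a=1$, and order $n^{1-a}$ for $a>1$. For each fixed type distribution we also find the exact limit of the optimal efficiency and show that deterministic mechanisms attain it.

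## I. Introduction

The best division of a shared resource usually depends on facts that only its users know. A manager who wants to use these facts needs the users to report them honestly and then to accept the resulting division. An intervention device [4], which observes actions and can degrade the service, takes care of the second requirement. It cannot observe a lie, so the first requirement may still be costly.

Canzian et al. [1] combined intervention with Myerson's coordination mechanisms [5]; see also their journal papers [2], [3]. Their benchmark is the utility that the manager obtains from compliant users. Propositions 1 and 2 of [1] address when the benchmark is attainable, and assert that it is not when the type sets are fine. For flow control, [1] gives a sufficient condition for attainability and two suboptimal mechanisms, and leaves the optimal mechanism as a hard optimization problem. These results do not say whether an unattainable benchmark is missed by much or by little. To our knowledge this has remained open.

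In this paper we measure the gap. Under the assumptions listed in the abstract and detailed below, we obtain the following.

- In the abstract framework, a profitable lie at the benchmark forces a loss that does not vanish as the type sets are refined, provided the types involved keep their probability (Proposition 1).
- In flow control, we give matching upper and lower bounds on the optimal loss, jointly in the number of users and the bin size (Theorem 2). This is our main result. It covers the M/M/1 queue of [1] and every M/G/1 queue with finite service variance.
- For a fixed type distribution, the optimal efficiency converges to the value of an explicit program (Theorem 4). That value is $1$ exactly when every type exceeds $1$. In that case the two mechanisms of [1] still lose a constant fraction (Proposition 3).
- In the numerical example of [1], the limit lies between $0.885$ and $0.886$. The a priori mechanism, which performs best in [1] for large $n$, tends to $0.8076$ (Proposition 6).

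Screening by lotteries is an established idea [7]. The closest result we know is due to Miller, Wagner and Zeckhauser [8]. They approach the first best with a risky budget, by exploiting unbounded ratios of marginal utilities at very low allocations. Related uses of lotteries appear in [9], [10] and, for networks, in [11]. Our lotteries award rare high rates. The capacity of the server limits both their size and their number, and this limit produces the three regimes. Gai, Liu and Krishnamachari [6] study incentives in the M/M/1 model when the exponent is common and known.

We use several classical tools: payment in probabilities of a fixed prize [12], the envelope formula for payments [13], scoring rules built from tangents to convex functions [14], sums of incentive constraints along a cycle [15], and systematic sampling [16]. Our derandomization is an approximate, finite-type analogue of purification results such as [17].

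Section II recalls the framework, and Section III gives the general lower bound. Section IV treats flow control, and Section V concludes. The longer proofs are in the appendices.

## II. Coordination mechanisms and truthful rules

There are $n$ users and an intervention device. User $i$ has a private type $t_i$ in a finite subset $T_i$ of a compact interval $\mathcal T_i$. Types are independent, and each has positive probability. An outcome $\mathbf z=(d_0,d_1,\dots,d_n)$ lists the actions of the device and of the users, each taken from a compact interval. The manager has utility $U_0(\mathbf z,t)$ and user $i$ has utility $U_i(\mathbf z,t)$. We assume:

- **B1:** The utilities are continuous in $(\mathbf z,t)$, for $t\in\prod_i\mathcal T_i$.
- **B2:** For each such $t$, $U_0(\cdot,t)$ has a unique maximizer $\mathbf z^*(t)$.

Assumption B2 follows from A1–A2 of [1]. The benchmark is $V_0^{ME}=\mathbb E\,U_0(\mathbf z^*(t),t)$.

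A *rule* assigns a random outcome $\mathbf z(r)$ to each report profile $r$. Its value is $V_0=\mathbb E\,U_0(\mathbf z(t),t)$. It is *truthful* if, for every user $i$ and all $\tau,\tau'\in T_i$,
$$
\mathbb E\,U_i\big(\mathbf z(\tau,t_{-i}),\tau,t_{-i}\big)\ \ge\ \mathbb E\,U_i\big(\mathbf z(\tau',t_{-i}),\tau,t_{-i}\big). \tag{1}
$$
Every Bayesian Nash equilibrium of every coordination mechanism induces a truthful rule, because type $\tau$ can copy the reports and actions of type $\tau'$. A lower bound on the loss of truthful rules therefore applies to all mechanisms.

## III. A lower bound on the loss of efficiency

**Proposition 1.** Assume B1–B2. For every $g>0$ there is $c_g>0$, independent of the finite type sets and of the prior, with the following property. Let $A,A'\subseteq T_k$ be nonempty. Suppose that, under the rule $\mathbf z^*$, each type in $A$ gains at least $g$ in expectation by reporting any type in $A'$. Then every truthful rule satisfies
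$$
V_0^{ME}-V_0\ \ge\ c_g\min\{P(t_k\in A),\,P(t_k\in A')\}.
$$

*Proof.* Define
$$
\Psi(\mathbf z,t)=\max_{\tau\in\mathcal T_k}\big|U_k(\mathbf z,\tau,t_{-k})-U_k(\mathbf z^*(t),\tau,t_{-k})\big|,\qquad
\Omega(\mathbf z,t)=U_0(\mathbf z^*(t),t)-U_0(\mathbf z,t).
$$
By the maximum theorem, $\mathbf z^*$, $\Psi$ and $\Omega$ are continuous. By B2, $\Omega>0$ on the compact set $\{\Psi\ge g/4\}$. Hence $\Psi\le g/4+H\Omega$ everywhere, for some $H>0$.

Fix a truthful rule, so that $\mathbb E\,\Omega=V_0^{ME}-V_0$, and let $p$ be the minimum in the statement. Choose $\tau\in A$ and $\tau'\in A'$ at which the conditional mean of $\Omega$ given $t_k$ is at most $\mathbb E\,\Omega/p$. Replacing $\mathbf z^*$ by the rule changes the left side of (1) by at most $\mathbb E[\Psi\mid t_k=\tau]$. By independence, it changes the right side by at most $\mathbb E[\Psi\mid t_k=\tau']$. Thus $g\le g/2+2H\,\mathbb E\,\Omega/p$, and we may take $c_g=g/(4H)$. ∎

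*Interpretation:* The proof of [1, Proposition 2] rests on a lie that is strictly profitable at the benchmark for all types of the other users. By continuity, such a lie remains profitable between two small intervals of types. The loss then stays bounded away from zero as the bin size shrinks, as long as the probabilities of these intervals do. We take the profitable lie as a hypothesis, because a report also moves the actions of the other users.

## IV. Application to flow control

### A. Formulation

The users and the device send traffic at rates $d_i\in[0,\mu]$ to a server of capacity $\mu$. The load is $\lambda=d_0+\sum_{i=1}^n d_i$, and
$$
U_i=d_i^{\,t_i}h(\lambda),\qquad U_0=\Big(\prod_{i=1}^nU_i\Big)^{1/n},
$$
where $h$ is the reciprocal of the mean delay. We assume:

- **B3:** $h$ is continuous, positive on $[0,\mu)$, zero on $[\mu,\infty)$, and $C^2$ on $(0,\mu)$. The elasticity $\eta(\lambda)=-\lambda h'(\lambda)/h(\lambda)$ has a positive derivative and maps $(0,\mu)$ onto $(0,\infty)$.

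For an M/G/1 queue, the Pollaczek–Khinchine formula gives $h=(\mu-\lambda)^+/(1+\vartheta\varrho)$ below capacity, with $\varrho=\lambda/\mu$ and a constant $\vartheta\ge-1/2$. Then $d\eta/d\varrho=(1-\varrho)^{-2}+\vartheta(1+\vartheta\varrho)^{-2}>0$, so B3 holds. The M/M/1 queue of [1] is the case $\vartheta=0$.

An overloaded queue has infinite delay, and we give it utility zero. The formula in [1] is negative there. With that formula, our results apply to mechanisms that do not overload the server in equilibrium.

We allow arbitrary intervention rules, whereas the flow control section of [1] works with affine ones. Our constructions need only the following trigger rule. The device draws $(d_0,d)$ from a truthful rule and recommends $d$. It transmits at rate $d_0$ if all users comply, and at rate $\mu$ otherwise. Disobedience gives no positive utility after any report, so honesty and obedience form an equilibrium. The optimal efficiency over all mechanisms is therefore
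$$
\rho_n=\sup\{V_0/V_0^{ME}:\ \text{the rule is truthful}\}.
$$

Types are i.i.d. on $T=\{a=\tau_1<\dots<\tau_m=b\}$, where $0<a<b$, with probabilities $p_k>0$. The bin size is $\beta=\max_k(\tau_{k+1}-\tau_k)$.

**Definition 1.** The type distribution is *$\kappa$-regular* if every gap $\tau_{k+1}-\tau_k$ is at least $\kappa\beta$, and $\kappa\beta\le p_k\le\beta/\kappa$ for all $k$.

Every fixed type distribution is $\kappa$-regular for some $\kappa>0$. A single $\kappa$ serves for the uniform distributions on all equally spaced grids of $[a,b]$.

### B. The order of the optimal loss

**Theorem 2.** Assume B3, and fix $0<a<b$ and $\kappa>0$. There are positive constants $c,C,\zeta,n_0$, depending only on $h,\mu,a,b,\kappa$, with the following property. For every $\kappa$-regular type distribution and every $n\ge2$ such that $\beta\le\zeta$ or $n\ge n_0$,
$$
c\,\Phi\ \le\ 1-\rho_n\ \le\ C\,\Phi,\qquad\text{where}\quad
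\Phi=\begin{cases}1,&a<1,\\[2pt] \beta+1/\log n,&a=1,\\[2pt] n^{1-a},&a>1.\end{cases}
$$

*Proof.* See Appendices B and C. ∎

Some condition on $\beta$ or $n$ is necessary, since the loss can be zero for coarse type sets and few users [1, Proposition 11].

*Interpretation:* Benchmark rates have order $1/n$, so the lowest type can gain about $n^{-a}$ by exaggerating. A constant share of the server, awarded with probability about $n^{-a}$, offsets this gain. Offering such prizes to all $n$ users occupies the server with probability about $n^{1-a}$. The theorem shows that, for $a>1$, nothing is cheaper by more than a constant factor.

Unusually high rates cannot be avoided.

**Proposition 3.** In the setting of Theorem 2, let $n\ge n_0$. Every truthful rule that keeps all users' rates at most $(1+b/a)\mu/n$ has $V_0/V_0^{ME}\le1-c$.

*Proof.* See Appendix B. ∎

This covers both suboptimal mechanisms of [1]. Its algorithm never exceeds the Nash rates $\mu t_i/(1+\sum_jt_j)$. Its a priori mechanism solves a symmetric problem that is convex for $n\ge b$ [1, Proposition 12], and so uses a common rate below $\mu/n$. For $a>1$, both lose a constant fraction while the optimal loss tends to zero. In particular, the reduction to rates below the Nash equilibrium in the proof of [1, Lemma 4] is not without loss of optimality. We do not use that lemma.

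### C. The limit of the optimal efficiency

From now on we measure rates in units of $\mu$ and scale $h$ so that $h(0)=1$. This does not affect incentives. Its effect on $U_0$ is accounted for in Appendix A. Put
$$
\Lambda=\eta^{-1},\qquad \xi(\theta)=\Lambda(\theta)/\theta,\qquad \sigma(\theta)=h(\Lambda(\theta)),\qquad \bar t=\tfrac1n\textstyle\sum_it_i .
$$
Appendix A shows that the benchmark has $d_0=0$ and $d_i=t_i\xi(\bar t)/n$. Write $\xi_0=\xi(\mathbb E t_1)$ and $\sigma_0=\sigma(\mathbb E t_1)$.

A *state* $\omega=(\lambda,\nu_1,\dots,\nu_m)$ consists of a load $\lambda\in[0,1]$ and finitely supported probability measures $\nu_k$ on $[0,\infty)$ such that $\sum_kp_k\int x\,d\nu_k\le\lambda$. Here $\nu_k$ describes the scaled rates $nd_i$ of the users of type $\tau_k$. Let $g_k=\exp\int\log x\,d\nu_k$, and define
$$
F(\omega)=\frac{h(\lambda)}{\sigma_0}\prod_k\Big(\frac{g_k}{\xi_0\tau_k}\Big)^{p_k\tau_k},\qquad
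G_{jk}(\omega)=h(\lambda)\int x^{\tau_j}\,d(\nu_j-\nu_k).
$$
Let $\mathcal I=\{(j,k):\tau_j\le1,\ k\ne j\}$.

**Theorem 4.** Assume B3 and fix the type distribution. Then $\rho_n$ converges to
$$
\rho_\infty=\sup\big\{\mathbb EF:\ \mathbb EG_{jk}\ge0\ \ \forall (j,k)\in\mathcal I\big\}
=\inf_{\gamma\ge0}\ \sup_\omega\Big[F(\omega)+\sum_{\mathcal I}\gamma_{jk}G_{jk}(\omega)\Big], \tag{2}
$$
where the first supremum is over finite lotteries on states. Moreover, $\rho_\infty=1$ if and only if $a>1$.

*Proof.* See Appendix D. ∎

Thus the incentive constraints of types above $1$ cost nothing in the limit.

Recommendations in [1] are deterministic functions of the reports. This restriction changes the optimum very little.

**Proposition 5.** Assume B3 and fix the type distribution. For some $c',C'>0$ and all $n$, a deterministic truthful rule has efficiency at least $\rho_n-C'e^{-c'n}$.

*Proof.* See Appendix D. ∎

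For a fixed type distribution and large $n$, the orders in Theorem 2 and the limit in Theorem 4 therefore also hold for deterministic recommendations with pure intervention rules.

### D. Results for the two-type example

**Proposition 6.** For the M/M/1 queue with equally likely types $0.1$ and $1$, we have $0.885<\rho_\infty<0.886$. The efficiency of the a priori mechanism of [1] tends to $10^{0.05}\,0.55^{0.55}\approx0.8076$.

*Proof.* See Appendix E. ∎

The limiting loss falls from about $19.2\%$ to about $11.4\%$. A nearly optimal rule uses two states. With probability about $0.91$ it serves both types at different rates. Otherwise it reserves the server for users who reported the low type.

## V. Conclusion

We have replaced the question of whether a manager can reach its benchmark by the question of how close it can come. In the abstract framework we proved a lower bound that is uniform in the type sets. In flow control with regular i.i.d. types, the order of the optimal loss is governed by the lowest type, with a transition at $1$, and the limit for a fixed type distribution is given by (2). Our constructions rely on knowledge of the prior and on perfect monitoring of rates.

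## Appendix A: Two estimates

In Appendices A–C, $c$ and $C$ denote positive constants that depend only on $h,\mu,a,b,\kappa$ and may change from line to line. We write $\ell=\log n$ and take $n\ge n_0$ large unless stated otherwise.

Regularity has two consequences. First, a closed subinterval of $[a,b]$ of length $x$ has probability at least $\kappa x/2$ if $x\ge\beta$ or if it contains $a$ or $b$. Second, comparing a sum with an integral gives, for nonincreasing $f\ge0$,
$$
\mathbb E f(t_1-a)\le C\Big(\beta f(0)+\int_0^{b-a}f\Big). \tag{3}
$$

Any outcome with $\lambda>1$ can be replaced by $d_0=1$, $d=0$ without changing utilities. We therefore assume $\lambda\le1$. Put
$$
x_i=nd_i,\qquad s=h(\lambda)\in[0,1],\qquad x_i^*=t_i\xi(\bar t)\le b/a,\qquad s^*=\sigma(\bar t).
$$
Let $W(t)$ be the manager's utility at the outcome with $d_0=0$ and $d_i=x_i^*/n$. Let $R=U_0/W(t)$ and $\chi(u)=\min\{u^2,|u|\}$.

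**Lemma 7.** That outcome is the unique benchmark, and every outcome satisfies
$$
(s-s^*)^2+\frac1n\sum_i\chi(x_i-x_i^*)\le C(1-R).
$$

*Proof.* Suppose $R>0$. Put $\lambda^*=\Lambda(\bar t)$, $\hat x_i=t_i\lambda/\bar t$ and $Q(\lambda)=\log h(\lambda)+\bar t\log\lambda$. Then
$$
-\log R=Q(\lambda^*)-Q(\lambda)-\frac1n\sum_it_i\log\frac{x_i}{\hat x_i}.
$$
We have $Q'(\lambda)=(\eta(\lambda^*)-\eta(\lambda))/\lambda$, and $\lambda^*$ stays in a compact subset of $(0,1)$. By B3, $Q(\lambda^*)-Q(\lambda)\ge c(\lambda-\lambda^*)^2$.

Since $\frac1n\sum_i x_i\le\lambda$, we have $\sum_it_i(x_i/\hat x_i-1)\le0$. Combining this with $u-1-\log u\ge c\chi(u-1)$ and $\hat x_i\le b/a$ gives
$$
-\log R\ge c(\lambda-\lambda^*)^2+\frac cn\sum_i\chi(x_i-\hat x_i).
$$
This proves the first claim. Both $|s-s^*|$ and $|\hat x_i-x_i^*|$ are at most $C|\lambda-\lambda^*|$, and $\chi(u+v)\le4\chi(u)+4\chi(v)$. The inequality follows for $R\ge1/2$, where $-\log R\le2(1-R)$. For $R<1/2$ it holds because its left side is at most $3$. ∎

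For a rule, let $L=1-V_0/V_0^{ME}=\mathbb E[W(1-R)]/\mathbb EW$ and $\tilde L=\mathbb E[1-R]$.

**Lemma 8.** We have $\max W/\min W\le n^C$. Every rule satisfies $|L-\tilde L|\le Cn^{-1/4}\tilde L+Ce^{-n^{1/4}}$.

*Proof.* In the original units, up to a constant factor,
$$
W(t)=(\mu/n)^{\bar t}\,\sigma(\bar t)\,\xi(\bar t)^{\bar t}\exp\Big(\frac1n\sum_it_i\log t_i\Big).
$$
This gives the first claim. By Hoeffding's inequality, both averages in this formula lie within $n^{-1/3}$ of their means, outside an event of probability at most $4e^{-cn^{1/3}}$. Off that event, $W$ equals a constant times $1+O(n^{-1/4})$. The first claim bounds the contribution of the exceptional event. ∎

## Appendix B: Proof of the lower bound in Theorem 2 and of Proposition 3

**Large $n$.** Fix a truthful rule. By Lemma 8 it suffices to bound $\tilde L$ from below. Since $\Phi\le C$, we may assume that $\tilde L$ is below a small constant.

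Choose a user $I$ uniformly at random. Write $x=x_I$ and $x^*=x_I^*$, and let $\mathbb E_k$ denote expectation given $t_I=\tau_k$. Averaging (1) over the users gives
$$
\mathbb E_j[s\,x^{\tau_j}]\ge\mathbb E_k[s\,x^{\tau_j}]\qquad\text{for all }j,k. \tag{4}
$$
Define $e_k=\mathbb E_k[(s-s^*)^2+\chi(x-x^*)]$ and $Y=|s-\sigma_0|+|x-\xi_0t_I|$. Lemma 7 and the bound $\mathbb E_k|\bar t-\mathbb Et_1|\le Cn^{-1/2}$ give
$$
\sum_kp_ke_k\le C\tilde L,\qquad \mathbb E_kY\le C\big(\sqrt{e_k}+e_k+n^{-1/2}\big). \tag{5}
$$
Let $X=1+b/a$. Because $\xi_0t_I\in[c,b/a]$, for every $\tau\in[a,b]$ we have
$$
s\,x^\tau\ge\sigma_0(\xi_0t_I)^\tau-CY, \tag{6}
$$
$$
s\,x^\tau\le\sigma_0(\xi_0t_I)^\tau+CY\qquad\text{if }\tau\le1\text{ or }x\le X. \tag{7}
$$

The types above $(a+2b)/3$ have probability at least $c$. By (5), one of them, say $\tau_l$, has $e_l\le C\tilde L$. Put $a_1=(2a+b)/3$. Apply (4) with $k=l$, and then (5) and (6). Since $\tilde L$ is small and $n$ is large, there is a constant $c_1>0$ such that
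$$
\mathbb E_j[s\,x^{\tau_j}]\ge\sigma_0(\xi_0\tau_j)^{\tau_j}+c_1\qquad\text{whenever }\tau_j\le a_1. \tag{8}
$$

If also $\tau_j\le1$, then (7) and (8) give $\mathbb E_jY\ge c$, and so $e_j\ge c$. Therefore
$$
\tilde L\ge c\,P\big(t_1\le\min\{1,a_1\}\big).
$$
This yields $\tilde L\ge c$ for $a<1$, and $\tilde L\ge c\beta$ for $a=1$. If the rule always has $x\le X$, the same argument applies to every $\tau_j\le a_1$. This proves Proposition 3.

Now let $a\ge1$, and define $u_k(\tau)=n^a\,\mathbb E_k[s(x/n)^\tau]$. By (4), $u_{k+1}(\tau_{k+1})\ge u_k(\tau_{k+1})$. Summing over $k<l$ gives
$$
u_1(a)\le u_l(\tau_l)+\sum_{k<l}\int_{\tau_k}^{\tau_{k+1}}n^a\,\mathbb E_k\Big[s\Big(\frac xn\Big)^{z}\log\frac nx\Big]dz. \tag{9}
$$
We split the right side according to whether $x>X$.

If $x>X$, then $x\le X\chi(x-x^*)$ and $1/n<x/n\le1$. Hence $(x/n)^z\log(n/x)\le N x/n$ for $z\ge a$, where $N=\ell$ if $a=1$ and $N=1/(a-1)$ if $a>1$. Also $(x/n)^{\tau_l}\le x/n$. Since $\beta\le p_k/\kappa$, this event contributes at most $Cn^{a-1}(N+1)\tilde L$ to (9).

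The event $x\le X$ contributes at most $X^bn^{a-\tau_l}$ to $u_l(\tau_l)$. On this event, (7) and $x^z\log(1/x)\le1$ bound the integrand in (9) by
$$
n^{a-z}\Big(\ell\big[\sigma_0(\xi_0a)^a+C(z-a)+C\,\mathbb E_kY\big]+1\Big).
$$
Put $\alpha_k=\int_{\tau_k}^{\tau_{k+1}}\ell n^{a-z}dz$. Then $\sum_k\alpha_k\le1$ and $\alpha_k\le C\ell p_k$. By (5) and the Cauchy–Schwarz inequality, the integrals contribute at most
$$
\sigma_0(\xi_0a)^a+\frac C\ell+C\Big(\sqrt{\ell\tilde L}+\ell\tilde L+n^{-1/2}\Big).
$$

On the other hand, (8) gives $u_1(a)\ge\sigma_0(\xi_0a)^a+c_1$. For large $n$ we conclude that
$$
c_1/2\le C\Big(\sqrt{\ell\tilde L}+\ell\tilde L+n^{a-1}(N+1)\tilde L\Big).
$$
Thus $\tilde L\ge c/\ell$ for $a=1$, and $\tilde L\ge cn^{1-a}$ for $a>1$.

**The case $2\le n<n_0$.** Let $S\ge a$ be the sum of the other users' types. At the benchmark, type $\tau$ reporting $r$ obtains $(r\xi(\bar t)/n)^\tau\sigma(\bar t)$, where $\bar t=(S+r)/n$. The derivative of the logarithm of this utility with respect to $r$ is
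$$
\frac{\tau S}{r(S+r)}+\frac{(\tau-\bar t)\Lambda'(\bar t)}{n\Lambda(\bar t)}.
$$
For $\tau\ge b-3\zeta$ this is at least $a^2/(b(a+b))-C\zeta$. Choose $\zeta\le(b-a)/3$ small enough to make this bound positive.

Let $A=T\cap[b-3\zeta,b-2\zeta]$ and $A'=T\cap[b-\zeta,b]$. If $\beta\le\zeta$, both sets have probability at least $\kappa\zeta/2$. Each type in $A$ gains at least a fixed $g>0$ by reporting any type in $A'$. Proposition 1, applied to each of the finitely many values of $n$, gives $L\ge c\ge c\Phi/C$. ∎

## Appendix C: Proof of the upper bound in Theorem 2

The bound is trivial if $a<1$ or $n<n_0$, so assume otherwise. We first show how to award many prizes at once.

**Lemma 9.** Let $\hat\pi,y:T\to[0,1]$ satisfy $\hat\pi\le1/4$ and $n\,\mathbb E[\hat\pi(t_1)y(t_1)]\le1/8$. There is a rule with constant load $1/2$ and the following property. If the others are truthful, a user who reports $r$ receives rate $y(r)/4$ with probability $\hat\pi(r)$, and rate zero otherwise.

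*Proof.* Call a report profile *light* if $\sum_i\hat\pi(r_i)y(r_i)\le1/2$. Let $P_r$ be the probability that the profile is light when a given user reports $r$ and the others are truthful. Markov's inequality gives $P_r\ge1/2$.

At a profile that is not light, nobody wins. At a light profile, give user $i$ a half-open interval of length $\hat\pi(r_i)/P_{r_i}\le1/2$. Place these intervals end to end from $0$, in decreasing order of $y(r_i)$. Draw $U$ uniformly from $[0,1)$. The winners are the users whose intervals meet $U+\mathbb Z$. A user reporting $r$ then wins with overall probability $\hat\pi(r)$.

Let $f$ equal $y(r_i)$ on the interval of user $i$, and zero beyond the last interval. Then $f$ is nonincreasing, $f\le1$ and $\int f\le1$. Hence $\sum_{k\ge0}f(U+k)\le2$, and the winners' rates sum to at most $1/2$. The device supplies the remaining load. ∎

Our rule uses the benchmark at the reported types with probability $1-\varepsilon$. It uses each of two lotteries from Lemma 9 with probability $\varepsilon/2$. Its relative loss is therefore at most $\varepsilon$. If the value of $\varepsilon$ chosen below exceeds $1/2$, the desired bound is trivial.

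Say that a lottery offers the *ticket* $(\pi,y)$ if its overall winning probability is $\pi$ and its prize is the rate $y/4$. By Lemma 9 with $\hat\pi=2\pi/\varepsilon$, report-dependent tickets are feasible if
$$
\max_r\pi(r)\le\varepsilon/8,\qquad n\,\mathbb E[\pi(t_1)y(t_1)]\le\varepsilon/16. \tag{10}
$$
Divide the utility of type $\tau$ by $4^{-\tau}h(1/2)$. A ticket is then worth $\pi y^\tau$. The benchmark phase is worth
$$
B(\tau,r)=\frac{(1-\varepsilon)4^\tau}{h(1/2)}\,n^{-\tau}\,\mathbb E\big[(r\xi(\bar t))^\tau\sigma(\bar t)\big],\qquad \bar t=\frac{S+r}n,
$$
where $S$ is the sum of the other types. Let $B_2=\partial B/\partial r$. On $[a,b]^2$, uniformly in $\varepsilon$, we have $|B_2|\le Cn^{-\tau}$ and $|\partial_\tau B_2|\le C\ell n^{-\tau}$.

**The first ticket** removes the first-order gain from lying. It is $(M(r),1)$, where
$$
M(r)=\int_a^b|B_2(z,z)|\,dz-\int_a^rB_2(z,z)\,dz\ \in\ [0,\,Cn^{-a}/\ell].
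$$
For distinct $\tau,r\in T$, put
$$
u=\tau-a,\quad v=r-a,\quad w=\min\{u,v\},\quad \Delta=|u-v|,\quad q=\min\{1,\ell\Delta\}.
$$
The gain from reporting $r$, counting the benchmark phase and this ticket, is
$$
\Gamma=\int_\tau^r[B_2(\tau,z)-B_2(z,z)]\,dz.
$$
The integrand has absolute value at most $Cq\,n^{-\min\{\tau,z\}}$. Hence
$$
\Gamma\le Cn^{-a}e^{-\ell w}q\Delta,\qquad\text{and}\qquad \Gamma\le Cn^{-a}e^{-\ell w}q^2/\ell\ \text{ if }r<\tau. \tag{11}
$$

**The second ticket** removes the remaining gain. For a convex nonincreasing function $\psi$ on $[0,b-a]$ and a constant $K$, set
$$
y(r)=e^{\psi'(v)},\qquad \pi(r)=Kn^{-a}e^{\psi(v)-r\psi'(v)}.
$$
Type $\tau$ values this ticket at $Kn^{-a}e^{\psi(v)+(u-v)\psi'(v)}$. Reporting $r$ instead of $\tau$ therefore costs
$$
Kn^{-a}e^{\psi(u)}(1-e^{-\mathcal D})\ \ge\ \tfrac K2n^{-a}e^{\psi(u)}\min\{1,\mathcal D\},\qquad
\mathcal D=\int_w^{w+\Delta}|u-z|\,\psi''(z)\,dz. \tag{12}
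$$
It remains to choose $\psi$ and $K$ so that (12) dominates (11), and then $\varepsilon$ so that (10) holds.

Let $\delta=\beta+4/\ell$. Since $\Delta\ge\kappa\beta$ and $\Delta/q=\max\{\Delta,1/\ell\}$, we have
$$
\delta\le C\Delta/q. \tag{13}
$$

*Case $a>1$.* Take $\psi(0)=0$ and
$$
\psi'(z)=\frac1{2b}\log\frac{z+\delta}{b-a+\delta}.
$$
Then $-C\le\psi\le0$. By (13),
$$
\mathcal D\ge\frac{\Delta^2}{4b(w+\Delta+\delta)}\ge\frac{c\,q\Delta}{1+\ell w}\ge c\,e^{-\ell w}q\Delta .
$$
The last expression is bounded, so $\min\{1,\mathcal D\}$ satisfies a bound of the same form. Thus (12) dominates (11) for a sufficiently large constant $K$.

Moreover, $\pi(r)\le Cn^{-a}(v+\delta)^{-1/2}$. Hence $\max\pi\le Cn^{-a}\sqrt\ell$, and (3) gives $\mathbb E\pi(t_1)\le Cn^{-a}$. Both tickets satisfy (10) with $\varepsilon=Cn^{1-a}$.

*Case $a=1$.* Take $\psi=\log J$, where $J(z)=\delta+(1+z/\delta)^{-2}$. Direct differentiation gives $(J')^2\le\frac23JJ''$. Since $J\le C$, it follows that
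$$
\psi''(z)\ge c\,\delta^{-2}(1+z/\delta)^{-4},\qquad 0\le-\psi'(z)\le\frac2{\delta+z}.
$$
Restrict the integral in (12) to $[w,w+\min\{\Delta,\delta\}]$. Using (13) and $\delta\ge1/\ell$, we obtain
$$
\min\{1,\mathcal D\}\ge c(1+\ell w)^{-4}q^2.
$$
If $r>\tau$, then $J(u)\ge(1+\ell w)^{-2}$ and $\Delta\le Cq$, and we use the first bound in (11). If $r<\tau$, then $J(u)\ge1/\ell$, and we use the second. Since $e^{-\ell w}\le C(1+\ell w)^{-6}$, a sufficiently large constant $K$ works in both cases.

Finally,
$$
\pi(r)y(r)=Kn^{-1}J(v)e^{-v\psi'(v)}\le Cn^{-1}J(v),\qquad 1/y(r)\le e^{2/\delta}\le\sqrt n.
$$
Hence $\max\pi\le Cn^{-1/2}$, and (3) gives $n\,\mathbb E[\pi y]\le C\delta$. Also $nM\le C/\ell$. Both tickets satisfy (10) with $\varepsilon=C\delta$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 5

Here constants may depend on the type distribution.

We use an auxiliary *single-winner rule*. It picks one user uniformly at random. If that user reported $r$, it receives rate $e^{r-b}/2$ with probability $e^{-r^2/2}$. All other users' rates are zero, and the device fills the load to $1/2$. Type $\tau$ reporting $r$ obtains
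$$
n^{-1}h(1/2)\,(e^{-b}/2)^\tau e^{\tau r-r^2/2}.
$$
So truth is strictly best for every type, by a margin of at least $c/n$.

**Equality in (2).** Consider the state with $\lambda=1/2$ in which $\nu_k$ puts mass $e^{-\tau_k^2/2}$ at $e^{\tau_k-b}/2$ and the rest at zero. By the same calculation, all $G_{jk}$ are positive at this state. The vectors $(\mathbb EF,(\mathbb EG_{jk})_{\mathcal I})$ form a bounded convex set. The equality in (2) is therefore Lagrange duality under Slater's condition.

**Upper bound on $\rho_n$.** Fix a truthful rule, and let $\hat p_k$ be the fraction of users of type $\tau_k$. With probability $1-o(1)$, we have $|\hat p_k/p_k-1|\le n^{-1/3}$ for all $k$. On this event, let $\omega$ consist of the realized load and, for each $k$, the empirical distribution of $(1-n^{-1/3})x_i$ among users of type $\tau_k$. This is a state, because $(1-n^{-1/3})p_k\le\hat p_k$. Off the event, take any state with $\lambda=1$.

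On the event, $R$ is a continuous function of $s$, of $\hat p$, and of the geometric means of the $x_i$ within each type. These variables range over a compact set. Hence $R=F(\omega)+o(1)$ uniformly. Also,
$$
\mathbb E_k[s\,x^{\tau_j}]=\mathbb E\Big[\frac{s}{np_k}\sum_{i:\,t_i=\tau_k}x_i^{\tau_j}\Big].
$$
For $\tau_j\le1$, the integrand is at most $2/p_k$, since $x_i^{\tau_j}\le1+x_i$. Thus (4) gives $\mathbb EG_{jk}(\omega)\ge-o(1)$ on $\mathcal I$.

For every fixed $\gamma\ge0$, it follows that
$$
\mathbb ER\le\sup_\omega\Big[F+\sum_{\mathcal I}\gamma_{jk}G_{jk}\Big]+o(1),
$$
uniformly over truthful rules. Lemma 8 gives $\limsup\rho_n\le\rho_\infty$.

**Lower bound on $\rho_n$.** Fix $\varepsilon\in(0,1)$. By mixing with the Slater state, choose a finite lottery with $\mathbb EF>\rho_\infty-\varepsilon$ and $\mathbb EG_{jk}>0$ on $\mathcal I$.

Draw a state from this lottery. For each user reporting $\tau_k$, draw a value independently from $\nu_k$, and multiply it by $1-n^{-1/3}$ to obtain $x_i$. If $\frac1n\sum_ix_i\le\lambda$, the device fills the load to $\lambda$. Otherwise set all rates to zero. By Chebyshev's inequality, the latter event has probability $o(1)$, also conditionally on any one user's report.

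The law of large numbers gives $\liminf\mathbb ER\ge\mathbb EF$. Type $\tau_j$ reporting $\tau_k$ obtains
$$
n^{-\tau_j}\Big(\mathbb E\Big[h(\lambda)\int x^{\tau_j}d\nu_k\Big]+o(1)\Big).
$$
For large $n$, types at most $1$ therefore prefer the truth. A type $\tau_j>1$ gains at most $O(n^{-\tau_j})=o(1/n)$ by lying.

Run the single-winner rule instead with probability $\varepsilon$. Its margin $c\varepsilon/n$ makes the mixture truthful for large $n$. By Lemma 8, $\liminf\rho_n\ge\rho_\infty-2\varepsilon$. This proves convergence. The last claim of Theorem 4 follows from Theorem 2. ∎

**Proof of Proposition 5.** Let $p=\max_kp_k<1$. Take a truthful rule with efficiency at least $\rho_n-p^n$. Mix it with the single-winner rule, giving the latter probability $p^{n/4}$. Every incentive constraint now has margin at least $cp^{n/4}/n$.

Sample one outcome independently for each report profile, and fix the samples. This defines a deterministic rule. Its $nm^2$ interim utilities and its efficiency are weighted averages of independent variables in $[0,1]$. By Lemma 8, all weights are at most $n^Cp^{n-1}$, so the variances satisfy the same bound.

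By Chebyshev's inequality, with probability tending to one all these quantities lie within $p^{n/3}$ of their means. For large $n$, such a sample is truthful and has efficiency at least $\rho_n-3p^{n/4}$. Smaller $n$ are covered by enlarging $C'$. ∎

## Appendix E: Proof of Proposition 6

Here $h(\lambda)=1-\lambda$ and $\xi_0=\sigma_0=1/1.55$. Suppose $\nu_1$ and $\nu_2$ are point masses at $x$ and $y$, and let $s=1-\lambda\le1-(x+y)/2$. Then
$$
F=sw,\qquad G_{12}=s(x^{0.1}-y^{0.1}),\qquad G_{21}=s(y-x),
$$
where $w=c_0x^{0.05}y^{0.5}$ and $c_0=1.55^{1.55}\,10^{0.05}$.

For the lower bound, use the following two states, each with $\lambda=(x+y)/2$. The last three columns are rounded to five decimals.

| Probability | $(x,y)$ | $F$ | $G_{12}$ | $G_{21}$ |
|---|---|---|---|---|
| $0.9105$ | $(0.154,\ 0.591)$ | $0.97229$ | $-0.07492$ | $0.27422$ |
| $0.0895$ | $(2/11,\ 0)$ | $0$ | $0.76660$ | $-0.16529$ |

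Both constraints hold, and $\mathbb EF>0.885$.

For the upper bound, take $\gamma_{12}=\gamma=1.155$ and $\gamma_{21}=0$ in (2). Replace $\nu_1$ by a point mass at its mean, and $\nu_2$ by a point mass at its geometric mean. By Jensen's inequality, this preserves feasibility and decreases neither $F$ nor $G_{12}$. It therefore suffices to bound $sH$, where $H=w+\gamma(x^{0.1}-y^{0.1})$.

If $w\le\gamma y^{0.1}$, then
$$
sH\le\gamma(1-x/2)x^{0.1}\le0.76661\,\gamma<0.8855.
$$
The remaining region $\{c_0x^{0.05}y^{0.4}>\gamma\}$ is convex. On it,
$$
x^2H_{xx}\le-0.0475\,w,\qquad y^2H_{yy}\le-0.16\,w,\qquad xyH_{xy}=0.025\,w,
$$
so $H$ is concave there. The region contains $(0.154,0.591)$, and the tangent plane at that point gives $H\le0.5732+1.1255(x+y)$. With $u=(x+y)/2$,
$$
sH\le(1-u)(0.5732+2.251u)\le\frac{2.8242^2}{9.004}<0.8859 .
$$

Finally, the a priori mechanism chooses the best common rate $x/n$. Its efficiency converges, uniformly in $x\in[0,1]$, to $c_0(1-x)x^{0.55}$. The maximum of this function is $10^{0.05}\,0.55^{0.55}$. ∎
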